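# On the cost of complementarity in the limit without a Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The safeguarded augmented Lagrangian method approaches stationary points of the infeasibility, and under a Łojasiewicz-type inequality its feasible limit points satisfy the complementary approximate KKT (CAKKT) condition. We determine what it costs any method, deterministic or randomized, to keep both guarantees for one sequence of iterates without that inequality. We consider problems with $n\ge3$ variables, $C^r$ data ($2\le r<\infty$), an objective bounded below and a coercive constraint violation. We count evaluations until an iterate is $\varepsilon$-feasible or $\varepsilon$-stationary for the violation. If all feasible limit points must be CAKKT, the optimal exponent of $1/\varepsilon$ is exactly $(n-1)/r$. It is the same if they must be global minimizers, whereas it is at most $4$ for the positive approximate KKT condition. We also construct a random problem on which the whole sequence of any sufficiently fast method converges to a feasible non-CAKKT point, and we show that the threshold exponent for this effect is $(n-1)/(4r)$. In high dimension, this covers the primal-dual augmented Lagrangian method of Andreani, Cárdenas, Ramos, Ribeiro and Secchin with any inner solver whose cost is polynomial, of fixed degree, in the penalty parameter and the iteration count.

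**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Sequential optimality conditions, Łojasiewicz inequality, Lower complexity bounds.

**AMS subject classifications:** 90C30, 90C46, 90C60, 65K05

## 1 Introduction

We study what can be guaranteed about the limit points of methods for

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$.

A global convergence theory for (NLP) usually has two parts. Accumulation points are stationary for the infeasibility
$$\Phi(x):=\|h(x)\|^2+\|g(x)_+\|^2,$$
and the feasible ones satisfy a sequential optimality condition. The safeguarded Powell–Hestenes–Rockafellar (PHR) method attains the positive approximate KKT (PAKKT) condition [3] and the approximate gradient projection (AGP) condition unconditionally. It attains CAKKT [4] when $\Phi$ satisfies the *generalized Łojasiewicz* (GL) inequality at the feasible limit $x^*$, that is, when $\Phi\le\varphi\|\nabla\Phi\|$ near $x^*$ for a continuous $\varphi$ with $\varphi(x^*)=0$.

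Andreani, Cárdenas, Ramos, Ribeiro and Secchin [2] combined PAKKT and CAKKT into the stronger PCAKKT condition, which the PHR method also attains under GL. They asked for general-purpose methods that do not need GL, and proposed a primal-dual augmented Lagrangian method. Its accumulation points are stationary for $\Phi$ [2, Theorem 8]. It reaches PCAKKT points except in one case, which they regard as pathological and in which they obtain only PAKKT and AGP [2, Theorem 7(b2)].

We show that no method of dimension-free polynomial complexity can remove this exception. Consider, in the variables $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, the problem

$$\text{minimize } \tfrac12(t-1)^2\quad\text{subject to}\quad (1+t^2)\,\eta(y)=0,\quad t^2-4\le0, \tag{1}$$

where $\eta\ge0$ has a single zero $y^*$ and no other stationary point. The only CAKKT point is the minimizer $(1,y^*)$. Away from $t=0$, the gradient of the constraint violation is small only if $\eta$ is small. We choose $\eta$ so that its small values can be found only by exhaustive search. A fast method must then approach the spurious feasible point $(0,y^*)$.

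The closest earlier negative result that we know is an example in [4], in which GL fails and a particular PHR sequence is not a CAKKT sequence. Our bounds concern all methods, and the limit admits no CAKKT sequence at all. Later positive results use analytic constraints [13] or a Polyak–Łojasiewicz inequality [11]. The complexity bounds for safeguarded methods in [5, 6] use a weaker form of complementarity. Lower bounds for unconstrained stationarity [7, 8, 10, 14, 15] have exponents at most $2$, whereas ours grow linearly with $n$.

Several tools are borrowed. Hiding a narrow well is the classical argument for global optimization [12]. Hidden paths come from [1, 7, 14], and revealing one link of a chain per query is used in [8]. Our upper bounds adapt the trapping technique of [7, 10], Ekeland's perturbation by cones, and the balance between sampling and local search in [1].

### 1.1 Contributions and organization of the paper

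Section 2 fixes the problem class and the cost model, and records the known behaviour of the PHR method. Within that model, our contributions are as follows.

- In Section 3, *we prove lower bounds for all randomized methods*. A complexity exponent below $(n-1)/r$ forces a feasible non-CAKKT accumulation point on some problem. A rate with exponent below $(n-1)/(4r)$ forces convergence to that point. The hard problems are feasible, have no infeasible stationary points, and satisfy a Hölder error bound.
- In Section 4, *we apply the construction to both methods analysed in [2]*. For inner solvers of polynomial cost and large $n$, both converge to the spurious point, and the exceptional case of [2] occurs almost surely.
- In Section 5, *we prove that both thresholds are exact*. At exponent $(n-1)/r$, up to logarithms, one can even guarantee global minimizers.

Section 6 discusses the scope of the results.

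### 1.2 Notation and terminology

The norm $\|\cdot\|$ is Euclidean, $B(c,R)$ is a closed ball, and $\mathcal F$ is the feasible set. Boxes and cubes are closed and axis-parallel. The Lagrangian is $L=f+\lambda^Th+\mu^Tg$. Positive constants $C,c$ may change from line to line. They and the constants in $O(\cdot)$ may depend on the problem.

A feasible $x^*$ is a *CAKKT point* if there are $x^k\to x^*$, $\lambda^k\in\mathbb R^m$ and $\mu^k\in\mathbb R^p_+$ with
$$\nabla_xL(x^k,\lambda^k,\mu^k)\to0,\qquad \sum_i|\lambda_i^kh_i(x^k)|+\sum_j|\mu_j^kg_j(x^k)|\to0 .$$
A diagonal argument shows that the CAKKT points form a closed set. Local minimizers are PCAKKT, and PCAKKT points are CAKKT [2, Section 2.1]. We need no other property of PCAKKT.

## 2 The cost of the feasibility test

Put $\psi:=\sqrt\Phi$. For an integer $r\ge2$, let $\mathcal P(n,r)$ be the class of problems (NLP) with $C^r$ data, $f$ bounded below, and $\psi(x)\to\infty$ as $\|x\|\to\infty$. Define
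$$\sigma(x):=\min\{\psi(x),\|\nabla\psi(x)\|\},$$
with $\sigma:=0$ on $\mathcal F$. The test $\sigma(x)\le\varepsilon$ is that of [9]: the point is either nearly feasible or nearly stationary for the violation. Note that $\sigma^2\le\|\nabla\Phi\|/2$.

**Definition 1.** An *evaluation* at a point returns $f,h,g$ and their derivatives up to order $r$. A *method* chooses each evaluation point as a measurable function of a random seed and the earlier answers. After $N_k$ evaluations, where $N_1<N_2<\cdots$, it declares one of the evaluated points to be its iterate $x^k$. We set
$$N(\varepsilon):=\inf\{N_k\mid\sigma(x^k)\le\varepsilon\}.$$

The quantity $N(\varepsilon)$ imposes no rate on optimality or complementarity.

The PHR method [2, Algorithm 1] uses bounded estimates $\bar\lambda^k$ and $\bar\mu^k\ge0$, and tolerances $\varepsilon_k\to0$. It finds $x^k$ at which the gradient of
$$f+\frac{\rho_k}2\Big(\|h+\bar\lambda^k/\rho_k\|^2+\|(g+\bar\mu^k/\rho_k)_+\|^2\Big) \tag{2}$$
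has sup norm at most $\varepsilon_k$. Let
$$V_k:=\max\{\|h(x^k)\|_\infty,\ \|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty\}.$$
The method keeps $\rho_{k+1}=\rho_k$ if $k>1$ and $V_k\le\tau V_{k-1}$, and otherwise takes $\rho_{k+1}\ge\gamma\rho_k$. Here $0<\tau<1<\gamma$.

The following baseline is essentially known. The iteration count is the argument of [6].

**Proposition 1.** *Run the PHR method with $\varepsilon_k=1/k$ and $\rho_{k+1}\le\gamma\rho_k$, solving each subproblem by backtracking gradient descent from the origin. On every problem in $\mathcal P(n,r)$,*
$$N_k=O\big(k^3\rho_k^2\log(2+\rho_k)\big),\qquad N(\varepsilon)=O\big(\varepsilon^{-4}\log^7(1/\varepsilon)\big),$$
*and all feasible accumulation points are PAKKT and AGP.*

*Proof.* The value of (2) at the origin is $O(\rho_k)$. Hence $\psi$ is bounded, uniformly in $k$, on the corresponding sublevel sets, and these lie in one ball. On a larger ball, the gradient of (2) and its Lipschitz constant are $O(\rho_k)$. Descent therefore takes $O(k^2\rho_k^2)$ steps with $O(\log(2+\rho_k))$ evaluations each.

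The iterates and $V_k$ are bounded, and $\|\nabla\Phi(x^k)\|\le C/\rho_k$. So $\sigma(x^k)\le C\min\{\rho_k^{-1/2},V_k\}$. While $\sigma(x^k)>\varepsilon$, we thus have $\rho_k=O(\varepsilon^{-2})$. There are $O(\log(1/\varepsilon))$ increases of $\rho_k$, separated by $O(\log(1/\varepsilon))$ iterations. This gives the bound on $N(\varepsilon)$.

Feasible accumulation points of the PHR method are PAKKT by [3, Theorem 4.1]. Its multipliers $(\bar\mu_j^k+\rho_kg_j(x^k))_+$ are bounded on iterations with $g_j(x^k)<0$, which gives AGP by [2, Theorem 3]. ∎

## 3 A problem that misleads all fast methods

In this section $n\ge3$ and $d:=n-1$. We construct a random function $\eta$ for (1), with a distribution that does not depend on the method.

### 3.1 Auxiliary results

For $0<w\le1$, fix a radial $C^\infty$ function $S_w:\mathbb R^d\to[0,1]$ that equals $0$ for $\|z\|\le w/2$, equals $1$ for $\|z\|\ge1$, and has positive radial derivative in between. The first lemma moves its zero set to a hidden place without creating stationary points.

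**Lemma 1.** *Let $0<s\le1/16$ and let $T\ge1$ be an integer. There are a random point $u\in B(0,1/4)$ and a random $C^\infty$ function $U:\mathbb R^d\to[0,1]$ such that:*

*(a) $U=0$ on $B(u,s/2)$, $U(z)=1$ for $\|z\|\ge1$, and $\nabla U\ne0$ elsewhere;*

*(b) $\nabla U(z)$ is a positive multiple of $z$ if $1/2\le\|z\|<1$, and of $z-u$ if $s/2<\|z-u\|\le s$;*

*(c) the $C^r$ norm of $U$ has a nonrandom bound;*

*(d) any procedure that evaluates $U$ and its derivatives at $T$ adaptively chosen points hits $B(u,s)$ with probability at most $2T(8s)^d$.*

*Proof.* Let $w\in(0,s]$, to be chosen later. Put $u_0=0$, draw $u_1,\dots,u_T$ independently and uniformly from $B(0,1/4)$, and set $u:=u_T$. Let $E_l$ be the closed $2w$-neighbourhood of the segment $[u_{l-1},u_l]$.

Convolve the indicator of the $3w/2$-neighbourhood of this segment with a fixed mollifier supported in $B(0,w/2)$, and call the result $b_l$. Let $\phi_l$ be the time-one map of the vector field $b_l(z)(u_{l-1}-u_l)$. It is a diffeomorphism, equals the identity outside $E_l$, and translates $B(u_l,w)$ onto $B(u_{l-1},w)$.

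Let $\chi(z):=u+\ell(\|z-u\|)(z-u)$, where $\ell$ is a fixed smooth nondecreasing function equal to $w/s$ on $[0,s]$ and to $1$ on $[2s,\infty)$. Define
$$\phi:=\phi_1\circ\cdots\circ\phi_T\circ\chi,\qquad U:=S_w\circ\phi .$$
The diffeomorphism $\phi$ is the identity outside $B(0,3/8)$, and $\phi(z)=(w/s)(z-u)$ on $B(u,s)$. This gives (a) and (b). The derivatives of the vector fields, and hence of their flows, are bounded independently of the points $u_l$. This gives (c).

For (d), fix $z$. We have $\Pr[z\in B(u,2s)]\le(8s)^d$. We also claim that
$$\Pr[z\in E_i]\le C_d\sqrt w\qquad(i\ge2).$$
The event $\|u_{i-1}-z\|\le\sqrt w$ has probability at most $(4\sqrt w)^d$. Outside it, $z\in E_i$ forces the angle between $u_i-u_{i-1}$ and $z-u_{i-1}$ to have sine at most $2\sqrt w$. Then $u_i$ lies within $\sqrt w$ of the line through $u_{i-1}$ and $z$, which has probability $O(w^{(d-1)/2})$. The claim follows because $d\ge2$.

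The function $U$ coincides with $U^{(l)}:=S_w\circ\phi_1\circ\cdots\circ\phi_l$ outside the closed set
$$Z_l:=B(u,2s)\cup E_{l+1}\cup\dots\cup E_T .$$
Fix the seed, and consider an auxiliary run in which the $l$th query $z^l$ is answered using $U^{(l)}$. Then $z^l$ depends only on $u_1,\dots,u_{l-1}$, while $Z_l$ depends only on $u_l,\dots,u_T$. By independence,
$$\Pr[z^l\in Z_l\text{ for some }l\le T]\le T(8s)^d+C_dT^2\sqrt w .$$
Outside this event, induction on $l$ shows that the true run equals the auxiliary run, so it avoids $B(u,s)$. Taking $w$ small proves (d). ∎

We now nest this construction. Fix $\theta>1$ and $R_1\in(0,1)$ with $R_1^{\theta-1}\le1/16$. For $j\ge1$, set
$$R_{j+1}:=R_j^\theta,\qquad s_j:=R_{j+1}/R_j,\qquad \delta_j:=2^{-j}R_j^r,\qquad T_j:=\lceil2^{-j}s_j^{-d}\rceil .$$
Take independent pairs $(u^j,U_j)$ from Lemma 1 with parameters $(s_j,T_j)$. Put
$$c_1:=0,\qquad c_{j+1}:=c_j+R_ju^j,\qquad B_j:=B(c_j,R_j).$$
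Since $B_{j+1}\subset B(c_j,5R_j/16)$, these balls shrink to a point $y^*$.

By Lemma 1(c), there are nonrandom $\kappa_j>0$ such that $\kappa_jU_j((\cdot-c_j)/R_j)$ has $C^r$ norm at most $2^{-j}$. Define $\eta:=\sum_{j\ge0}\eta_j$, where
$$\eta_0(y):=\big(\|y\|-R_1/2\big)_+^{r+1},\qquad \eta_j(y):=(\delta_jS_1+\kappa_jU_j)\Big(\frac{y-c_j}{R_j}\Big)\quad(j\ge1).$$
We write $P_\theta$ for problem (1) with this $\eta$, and put $x^\circ:=(0,y^*)$.

**Lemma 2.** *The function $\eta$ is $C^r$ and coercive, $\eta(y^*)=0$, and $\eta\ge\delta_j$ outside $\operatorname{int}B_j$. Its only stationary point is $y^*$, and $\nabla\eta(y^k)\to0$ implies $y^k\to y^*$.*

*Proof.* For $j\ge1$, the $C^r$ norm of $\eta_j$ is $O(2^{-j})$, so the series can be differentiated termwise $r$ times. Each $\eta_j$ is nonnegative and vanishes on $B(c_{j+1},R_{j+1}/2)$. For $j\ge1$ it equals $\delta_j+\kappa_j$ outside $\operatorname{int}B_j$. This proves the first sentence.

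Outside $\operatorname{int}B_1$ we have $\nabla\eta=\nabla\eta_0$, whose norm is bounded away from zero. Let $y\in\operatorname{int}B_j\setminus\operatorname{int}B_{j+1}$. Only $\eta_{j-1}$ and $\eta_j$ can contribute to $\nabla\eta(y)$.

- If $\|y-c_j\|\le R_j/2$, the only contribution comes from $U_j$. It is nonzero by Lemma 1(a).
- If $\|y-c_j\|>R_j/2$, both contributions are positive multiples of $y-c_j$, by Lemma 1(b) and the form of $\eta_0$ and $S_1$.

Thus $\nabla\eta\neq0$ away from $y^*$. The last assertion follows by compactness. ∎

**Lemma 3.** *Every realization of $P_\theta$ belongs to $\mathcal P(n,r)$ and has $\mathcal F=[-2,2]\times\{y^*\}$. Moreover:*

*(a) its only CAKKT point is the global minimizer $(1,y^*)$;*

*(b) $\Phi$ has no infeasible stationary point;*

*(c) for each $q>\theta r$, the bound $\operatorname{dist}(x,\mathcal F)^q\le C\psi(x)$ holds on bounded sets;*

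*(d) if $x^k=(t_k,y^k)$ satisfies $\eta(y^k)>0$, $\sigma(x^k)\to0$ and $\sigma(x^k)/\eta(y^k)\to0$, then $x^k\to x^\circ$.*

*Proof.* The first assertion follows from Lemma 2.

Item a: We have
$$\partial_tL=t\,(1+2\lambda\eta(y)+2\mu)-1,\qquad \nabla_yL=\lambda(1+t^2)\nabla\eta(y). \tag{3}$$
Along a CAKKT sequence, $|\lambda^k\eta(y^k)|\le|\lambda^kh(x^k)|\to0$, so $t_k(1+2\mu^k)\to1$. The limit of $t_k$ therefore lies in $[0,1]$, where $g<0$. Complementarity gives $\mu^k\to0$, and hence $t_k\to1$.

Item b: At an infeasible point,
$$\psi\,\partial_t\psi=2t(h\eta+g_+),\qquad \psi^2\le(1+t^2)(h\eta+g_+).$$
Consequently
$$|\partial_t\psi|\ge\frac{2|t|\,\psi}{1+t^2}\ge2|t|\,\eta(y). \tag{4}$$
An infeasible stationary point would thus have $t=0$ and $y\ne y^*$. But there $\nabla_y\psi=\nabla\eta(y)\ne0$.

Item c: On $\operatorname{int}B_j\setminus\operatorname{int}B_{j+1}$ we have $\|y-y^*\|\le2R_j$ and $\eta\ge2^{-j-1}R_j^{\theta r}\ge cR_j^q$. So $\|y-y^*\|^q\le C\eta(y)$ on bounded sets. Combine this with $(|t|-2)_+\le g_+$.

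Item d: Since $\psi\ge\eta$, eventually $\sigma(x^k)=\|\nabla\psi(x^k)\|$, and (4) gives $t_k\to0$. Then $\psi=h$ near $x^k$, so $\|\nabla\eta(y^k)\|\le\sigma(x^k)\to0$. Apply Lemma 2. ∎

Define
$$A_\theta:=\frac{n-1}{r}\Big(1-\frac1\theta\Big).$$
Since $2^j=R_j^{-o(1)}$, the choice of parameters gives
$$T_j=\delta_{j+1}^{-A_\theta+o(1)},\qquad T_{j-1}=\delta_{j+1}^{-A_\theta/\theta+o(1)}. \tag{5}$$

**Lemma 4.** *Apply any method to $P_\theta$. Almost surely, for all large $j$, we have $\eta\ge\delta_{j+1}$ at each of the first $T_j$ evaluation points. On this event, as $N\to\infty$,*
$$\eta\ge N^{-\theta/A_\theta-o(1)}\quad\text{at each of the first $N$ evaluation points.} \tag{6}$$

*Proof.* Condition on the seed and on the levels $i<j$. Outside $B_{j+1}$, the sum $\sum_{i>j}\eta_i$ is a nonrandom constant. So, until the method chooses a point with $y\in B_{j+1}$, each evaluation can be simulated by one evaluation of $U_j$.

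By Lemma 1(d), such a point is among the first $T_j$ with probability at most
$$2T_j(8s_j)^d\le2\cdot8^d(2^{-j}+s_j^d).$$
These bounds are summable, so the Borel–Cantelli lemma and Lemma 2 give the first claim. For (6), take the least $j$ with $N\le T_j$, and use $T_{j-1}<N$ in (5). ∎

### 3.2 Main lower bounds

**Theorem 1.** *Let $n\ge3$, $r\ge2$ and $\theta>1$, and apply any method to $P_\theta$. With probability one over the problem and the seed, the following statements hold for the feasible non-CAKKT point $x^\circ$.*

*(a) If $N(\varepsilon)=O(\varepsilon^{-\alpha})$ for some $0<\alpha<A_\theta$, then $x^\circ$ is an accumulation point of the iterates.*

*(b) If $0<\alpha<A_\theta/\theta$, every subsequence of iterates with $\sigma(x^k)=O(N_k^{-1/\alpha})$ converges to $x^\circ$.*

*Here $A_\theta\to(n-1)/r$ as $\theta\to\infty$, and $A_\theta/\theta=(n-1)/(4r)$ for $\theta=2$.*

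*Proof.* We work on the event of Lemma 4.

Item a: Choose $\alpha'\in(\alpha,A_\theta)$ and put $e_j:=T_j^{-1/\alpha'}$. For large $j$ we have $N(e_j)\le T_j$. So some iterate $x^{k_j}$ has $\sigma(x^{k_j})\le e_j$ and $\eta(y^{k_j})\ge\delta_{j+1}$. By (5), $e_j/\delta_{j+1}\to0$, and Lemma 3(d) gives $x^{k_j}\to x^\circ$. These iterates differ from $x^\circ$, so $k_j\to\infty$.

Item b: Since $1/\alpha>\theta/A_\theta$, (6) gives $\sigma(x^k)/\eta(y^k)\to0$ along the subsequence. Apply Lemma 3(d). ∎

By Fubini's theorem, for each method almost every fixed realization of $P_\theta$ has these properties for almost every seed. By Lemma 3(c), assuming a Hölder error bound of unspecified order does not avoid the obstruction.

## 4 Consequences for augmented Lagrangian methods

In this section we show that both methods of [2] converge to $x^\circ$ whenever their subproblems are solved at a suitably bounded cost.

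We use the following features of the primal-dual method [2, Algorithm 2], written for one equality and one inequality. It has a second penalty parameter $\nu_k>1$ and an auxiliary variable $\lambda^{a,k}$. Write $h^k=h(x^k)$. By [2, (18) and (19)], $\|\nabla_xL(x^k,\lambda^k,\mu^k)\|_\infty\le\varepsilon_k\to0$, where $\mu^k\ge\rho_kg(x^k)_+$ and
$$\lambda^k=2(\rho_kh^k+\bar\lambda^k)-\lambda^{a,k}+\nu_k(\lambda^{a,k})^2h^k,\qquad \big(1+\nu_k\rho_k(h^k)^2\big)\lambda^{a,k}=\rho_kh^k+O(1). \tag{7}$$
The estimates $\bar\lambda^k,\bar\mu^k$ are bounded. The parameter $\rho_k$ follows the PHR rule, except that it is also kept at *successful* iterations. Success requires, in particular, that $V_k$ be at most a threshold that shrinks at least geometrically with each success.

**Theorem 2.** *Let $n\ge3$, $r\ge2$, $b\ge0$ and $0<\beta<(n-1)/(8r)$. Apply the PHR method or the primal-dual method to $P_2$, with any admissible parameters and any inner solver. Almost surely, if the run is infinite and*
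$$N_k=O(k^b\rho_k^\beta), \tag{8}$$
*then $x^k\to x^\circ$. The primal-dual method is then in case (b2) of [2, Theorem 7]: it has finitely many successful iterations and $\min\{\rho_k,\nu_k\}\to\infty$.*

*Proof.* Here $h^k\ge\eta(y^k)\geq 0$, so (7) gives $\lambda^{a,k}\le\rho_kh^k+C$. For both methods we therefore have
$$\lambda^k\ge\rho_k\eta(y^k)-C,\qquad \mu^k\ge\rho_k(t_k^2-4)_+ . \tag{9}$$
The second formula in (3), together with (9) and Lemma 2, shows that $\{y^k\}$ is bounded. Then $\lambda^k\eta(y^k)$ is bounded below, and the first formula in (3) shows that $\{t_k\}$ is bounded. Hence $\{V_k\}$ is bounded.

By (6), for large $k$ we have $V_i\ge\eta(y^i)\ge N_k^{-C}$ for all $i\le k$. Before iteration $k$ there are thus $O(\log N_k)$ successes and $O(\log(\rho_k/\rho_1))$ increases of the penalty parameter. Between these events $V_i$ decreases geometrically, which can last for only $O(\log N_k)$ iterations. Therefore
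$$k=O\big((\log(\rho_k/\rho_1)+\log N_k)\log N_k\big).$$
If $\rho_k\le N_k^{1/\beta}$, this gives $k=O(\log^2N_k)$. So in all cases (8) yields $\rho_k\ge N_k^{1/\beta-o(1)}$. Using (6) with $\theta=2$,
$$\rho_k\,\eta(y^k)^2\ge N_k^{1/\beta-8r/(n-1)-o(1)}\to\infty .$$
As $\eta(y^k)$ is bounded, (9) gives $\lambda^k\eta(y^k)\to\infty$ and $\lambda^k\to\infty$. Now (3) forces $t_k\to0$ and $\nabla\eta(y^k)\to0$, so $x^k\to x^\circ$.

In the other cases of [2, Theorem 7] the limit would be PCAKKT, contrary to Lemma 3(a). ∎

**Remark.** Condition (8) follows from the usual assumption that a subproblem costs $O(\rho_k^\beta\varepsilon_k^{-q})$ evaluations [6, Theorem 3.6], provided $1/\varepsilon_k$ grows at most polynomially in $k$. Polynomial dependence on $\nu_k$ is also covered when $\nu_k=O(k)$, as it is for the smallest increments allowed in [2]. The inner solver may use randomization, multistart or higher derivatives. For the implementation in Proposition 1, the theorem applies whenever $n>16r+1$.

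## 5 Methods that attain the bounds

Both methods in this section search on boxes of dimension $d=n-1$.

Let $P$ be the sum of $\psi$ and a known continuous function. To *probe* a box $W$ with sides at most $\ell$, evaluate at its centre and replace $h,g$ in $P$ by their Taylor polynomials of degree $r-1$. Then evaluate at the lexicographically first minimizer $z$ of this model over $W$. Since $(h,g)\mapsto\|(h,g_+)\|$ is 1-Lipschitz,
$$P(z)\le\min_WP+C\ell^r, \tag{10}$$
with $C$ uniform over boxes in a fixed bounded set. To *scan* a box with mesh $\ell$, cut it into boxes with sides at most $\ell$, probe each, and keep the best point. Unless stated otherwise, $P=\psi$.

### 5.1 A method whose feasible limits are global minimizers

**Lemma 5.** *There is a deterministic procedure which, given $k$, a cube $Q\subset\mathbb R^n$ of side at most $k$, and $v\in Q$, uses $O(k^C2^{kd/r})$ evaluations and returns $v'\in Q$ with $\psi(v')\le\psi(v)$. The constants in this count depend only on $n$ and $r$. For a fixed problem and a fixed $Q$, if $k$ is large and $\psi(v)<\min_{\partial Q}\psi$, then $\sigma(v')\le2^{-k}$.*

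*Proof.* Put $\varepsilon:=2^{-k}$, $\omega:=\varepsilon/(6k)$ and $D_i:=k2^{-i}$. Start from $Q_0=Q$, $v_0=v$ and $P_0=\psi$. For $i=0,\dots,3k-1$, do the following.

1. Let $W_i$ be the part of $Q_i$ that lies on the hyperplanes of the coordinate grid of spacing $D_i/6$. Scan its pieces for $P_i$ with mesh $(\omega D_i/k)^{1/r}$.
2. Let $v_{i+1}$ minimize $P_i$ among $v_i$ and the points found. Put $P_{i+1}:=P_i+\omega\|\cdot-v_{i+1}\|$.
3. Let $Q'$ be the cube of side $D_i/2$ formed by a grid cell containing $v_{i+1}$ and its neighbours. Put $Q_{i+1}:=Q_i\cap Q'$.

Return $v':=v_{3k}$. The sides of $Q_i$ are at most $D_i$, so $W_i$ consists of at most $7n$ boxes of dimension $d$. This gives the evaluation count. The values $P_i(v_i)$ do not increase, so $\psi(v')\le\psi(v)$.

Under the additional hypothesis, we claim that $P_i>P_i(v_i)$ on $\partial Q_i$. This holds for $i=0$. Suppose it holds for $i$. On $\partial Q_i$,
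$$P_{i+1}\ge P_i>P_i(v_i)\ge P_{i+1}(v_{i+1}).$$
Any other point $x\in\partial Q_{i+1}$ lies in $\partial Q'\cap Q_i\subset W_i$, at distance at least $D_i/6$ from $v_{i+1}$. By (10), for $k>6C$,
$$P_{i+1}(x)\ge P_i(v_{i+1})-C\omega D_i/k+\omega D_i/6>P_{i+1}(v_{i+1}).$$
This proves the claim.

Hence $P_{3k}$ attains its minimum over $Q_{3k}$ at an interior point $z$. The function $P_{3k}-\psi$ is $(\varepsilon/2)$-Lipschitz, so either $\psi(z)=0$ or $\|\nabla\psi(z)\|\le\varepsilon/2$. In both cases $\|\nabla\Phi(z)\|\le\varepsilon\psi(z)$.

Both $\psi$ and $\nabla\Phi$ are Lipschitz on $Q$, and $\|z-v'\|\le\sqrt n\,k\varepsilon^3$. Thus
$$\|\nabla\Phi(v')\|\le\varepsilon\psi(v')+Ck\varepsilon^3 .$$
If $\psi(v')>\varepsilon$, division by $2\psi(v')$ gives $\|\nabla\psi(v')\|\le\varepsilon$ for large $k$. ∎

Fix an enumeration of the $n$-dimensional cubes with rational vertices.

---

**Algorithm 1** Wall search (iteration $k$)

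**Step 1 (Generate candidates).** For each of the first $k$ cubes $Q$ whose side is at most $k$:

(i) scan $\partial Q$ with mesh $(2^{-k}/k)^{1/r}$ and record the best point;

(ii) if $Q\cap k^{-2}\mathbb Z^n$ is nonempty, find a minimizer $v$ of $\psi$ on this finite set, and record the point $v'$ of Lemma 5.

**Step 2 (Select the iterate).** Among the recorded points with $\sigma\le2^{-k}$, let $x^k$ minimize $f+k\psi$. If there is none, evaluate at the origin and take $x^k=0$.

---

**Theorem 3.** *Let $n\ge2$ and $r\ge2$. On every problem in $\mathcal P(n,r)$, Algorithm 1 has bounded iterates, and*
$$N(\varepsilon)=O\big(\varepsilon^{-(n-1)/r}\log^{C}(1/\varepsilon)\big)$$
*with $C=C(n,r)$. Every accumulation point minimizes $\Phi$ globally. If the problem is feasible, every accumulation point is a global minimizer of (NLP).*

*Proof.* The grids have $O(k^{3n})$ points, so $N_k=O(k^C2^{kd/r})$.

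Let $\psi^*:=\min\psi$. Fix a rational cube $Q$ with a minimizer of $\psi$ in its interior, and suppose that $\min_{\partial Q}\psi>\psi^*$ or $\psi^*=0$. We claim that, for large $k$, this cube supplies a candidate with $\sigma\le2^{-k}$ and $\psi\le\psi^*+C/k^2$.

If $\min_{\partial Q}\psi>\psi^*$, then eventually $\psi(v)\le\psi^*+C/k^2<\min_{\partial Q}\psi$, and Lemma 5 applies. Otherwise $\partial Q$ meets $\mathcal F$, and by (10) the scan returns a point with $\psi\le C2^{-k}/k$. This proves the claim. For large $k$, Step 2 therefore gives
$$\sigma(x^k)\le2^{-k},\qquad f(x^k)+k\big(\psi(x^k)-\psi^*\big)\le\max_Qf+C/k. \tag{11}$$

By coercivity, a sufficiently large cube qualifies. This gives the bound on $N(\varepsilon)$. Since $f$ is bounded below, it also gives $\psi(x^k)\to\psi^*$, so the iterates are bounded.

If $\psi^*=0$, apply (11) to arbitrarily small cubes around a global minimizer of (NLP). We obtain $\limsup_kf(x^k)\le\min_{\mathcal F}f$. ∎

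**Corollary 1.** *Let $n\ge3$ and $r\ge2$. Let $\mathcal C$ be any condition that holds at global minimizers and implies CAKKT, such as CAKKT, PCAKKT, local optimality or global optimality. Call $\alpha>0$ attainable if some method, on each problem in $\mathcal P(n,r)$, almost surely has $N(\varepsilon)=O(\varepsilon^{-\alpha})$ and satisfies $\mathcal C$ at all its feasible accumulation points. The infimum of the attainable exponents is $(n-1)/r$.*

*Proof.* Theorem 3 attains every larger exponent. Theorem 1(a), with $\theta$ large, excludes every smaller one. ∎

### 5.2 Sharpness of the factor 1/4

Above the exponent $(n-1)/(4r)$, no problem in the class can force the conclusion of Theorem 1(b) on every method.

**Theorem 4.** *Let $n\ge2$, $r\ge2$ and $\alpha>(n-1)/(4r)$. There is a randomized method with the following property. On every problem in $\mathcal P(n,r)$ that has a feasible non-CAKKT point, almost surely some subsequence of iterates satisfies $\psi(x^k)\le N_k^{-1/\alpha}$ and converges to a CAKKT point.*

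*Proof.* Choose $r'\in(0,r)$ and $\xi>0$ with $d/4+3\xi<\alpha r'$. Enumerate the $d$-dimensional cubes in $\mathbb R^n$ with rational vertices, and call them *walls*. The cells of level $i$ of a wall are its $2^{id}$ dyadic subcubes. Call such a cell *low* if its probe returns a point with $\psi\le2^{-ir'}$.

*The method.* At stage $i$, consider each of the first $i$ walls and each pair $0\le i_0\le l\le i$. Run the following search, stopping it after at most $M_i:=\lceil2^{i(d/4+3\xi)}\rceil$ probes.

1. Probe all cells of level $i_0$.
2. Probe the children of all low cells found, level by level, down to level $l$.
3. Probe independent, uniformly random level-$i$ subcells of the low level-$l$ cells found, if there are any.

Declare every evaluated point an iterate, and call it *fast* if $\psi(x^k)\le N_k^{-1/\alpha}$. The first $i$ stages use $O(i^4M_i)=o(2^{i\alpha r'})$ evaluations. So, for large $i$, a low level-$i$ cell probed at stage $i$ yields a fast iterate.

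*Walls that meet $\mathcal F$.* Fix such a wall. By (10) and $r'<r$, there is a level $i_0$ from which on every cell meeting $\mathcal F$ is low, and beyond which the parent of a low cell is low. Steps 1 and 2, started at this $i_0$, then find all low cells of level $l$ if the budget allows.

Let $n_i$ be the number of low cells of level $i$, and put
$$e:=\limsup_i\, i^{-1}\log_2n_i\in[0,d].$$
Then $n_l\le C2^{l(e+\xi)}$ for all $l$, and $n_i\ge2^{i(e-\xi)}$ for infinitely many $i$. For these $i$, take $l:=\max\{i_0,\lceil i(d-e)/d\rceil\}$.

Since $e(d-e)/d\le d/4$, steps 1 and 2 need $O(2^{i(d/4+\xi)})=o(M_i)$ probes. Each probe in step 3 hits a low cell with probability
$$\frac{n_i}{n_l\,2^{d(i-l)}}\ge c\,2^{-i(e(d-e)/d+2\xi)}\ge c\,2^{-i(d/4+2\xi)} .$$
The search thus fails with probability at most $\exp(-c2^{i\xi})$ for large $i$. By Borel–Cantelli, almost surely every wall meeting $\mathcal F$ contains infinitely many fast iterates.

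*The limit point.* Let $\mathcal F_0$ be the set of feasible points with at least one rational coordinate. Each such point lies in arbitrarily small walls. Hence every point of $\overline{\mathcal F_0}$ is an accumulation point of fast iterates.

Suppose that $x\in\mathcal F$ satisfies $f\ge f(x)$ on $\mathcal F_0$. Let $Q$ be a rational cube with $x$ in its interior. Since $\mathcal F\cap\partial Q\subset\mathcal F_0$, the minimum of $f$ over $\mathcal F\cap Q$ is attained in the interior of $Q$. So $x$ is a limit of local minimizers, and is therefore CAKKT.

If $\mathcal F_0$ were empty, every feasible point would thus be CAKKT, contrary to the hypothesis. A minimizer of $f$ over the nonempty compact set $\overline{\mathcal F_0}$ is the required limit. ∎

## 6 Conclusions

Without the GL inequality, the sequential optimality conditions compared in [2] have very different costs on $\mathcal P(n,r)$. PAKKT and AGP limits are compatible with a feasibility exponent of at most $4$. For $n\ge3$, CAKKT and PCAKKT limits require the exponent $(n-1)/r$, which up to logarithms already suffices for global optimality. Hence a method with a dimension-free exponent cannot avoid an exception like that in [2, Theorem 7(b2)].

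The results have four limitations.

- They concern one sequence carrying both guarantees. A method that reports infeasibility certificates separately from a second, slower sequence of candidate solutions is not excluded.
- The hard problems have finite smoothness. This is necessary for a polynomial lower bound in fixed dimension, because Theorem 3 applies to $C^\infty$ data with every $r$.
- We claim no constraint qualification at $x^\circ$. The cost of guaranteeing KKT only at PCAKKT-regular limits is not determined here.
- The methods of Section 5 count evaluations and ignore arithmetic. They establish sharpness and are not proposed as practical solvers.
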